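\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\z}{\mathbf{z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}

\title{Uniform Ergodicity of Block Sampling for Stochastic Epidemic Models via a Direct Minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation makes exact Bayesian inference possible for epidemics observed only through infection counts. Morsomme and Xu designed a block sampler for this task and proved it uniformly ergodic under the stochastic SIR model with Weibull infectious periods. Their proof, however, requires a delicate minimization of gamma densities over shape and rate. This article gives a short proof in which no such minimization arises. When the Gibbs and Metropolis--Hastings steps are treated together, the likelihood cancels from the denominator of the acceptance ratio, and three elementary bounds show that the state space is small. We recover the full theorem without using conjugacy, and extend it to the sampler that updates a random subset of the individuals.
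\end{abstract}

\section{Introduction}\label{sec:intro}

Surveillance data usually record how many people were infected in each period, but not when each of them was infected or removed. A standard way to fit a stochastic epidemic model to incomplete data is to sample the missing event times along with the parameters, by data-augmented Markov chain Monte Carlo (DA-MCMC) \citep{GR98,OR99}. \citet{MX22} proposed such an algorithm for incidence counts. It alternates a Gibbs step for the parameters with a Metropolis--Hastings (M-H) step that proposes an entire epidemic. Their main theorem states that the whole state space is a small set, so that the chain is uniformly ergodic.

Establishing this requires a lower bound on the transition kernel that holds from every starting point. Yet the parameter space is unbounded, the number of removals varies between latent configurations, and the Weibull density can vanish or blow up as an infectious period shrinks. The original proof bounds the two steps of the sampler separately, and most of its length goes into finding the exact lower envelope of a family of gamma densities.

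This article bounds the product of the two steps instead. Multiplying out leaves a minimum of two products, each consisting of one likelihood and one proposal density. Lower bounds on these two functions, which can be read off their formulas, and one finite prior moment then suffice. The same computation applies when only some individuals are updated per iteration. This variant is used in the experiments of \citet{MX22} but is not covered by their proof.

Section~\ref{sec:back} sets out the model and reviews earlier arguments. Section~\ref{sec:da} describes the sampler and states the results, and Section~\ref{sec:dis} comments on their scope. The proofs are in Appendices~\ref{app:main} and~\ref{app:part}.

\section{Background and Prior Work}\label{sec:back}

\subsection{The Stochastic SIR Model with Weibull Infectious Periods}

A closed population of size $n$ starts with $S(0)$ susceptible and $I(0)\ge1$ infectious individuals. Each susceptible is infected at rate $\beta I(t)$, where $I(t)$ is the number of infectives at time $t$. Infectious periods are independent with distribution function $1-\exp(-\lambda x^a)$. The shape $a>0$ is known, and the parameter is $\theta=(\beta,\lambda)\in\chi_\theta=(0,\infty)^2$.

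Given $0=t_0<\dots<t_K=T$, we observe the number $I_k$ of infections in each interval $\T_k=(t_{k-1},t_k]$, with total $n_I\le S(0)$. As individuals are exchangeable, we fix the set $\I_k$ of those infected in $\T_k$. Let $\I=\I_1\cup\dots\cup\I_K$, let $\I_0$ be the set of initial infectives, and put $\J=\I_0\cup\I$.

The latent data are the infection and removal times $\z=\{(z_j^I,z_j^R)\}_{j\in\J}$. Here $z_j^I=0$ for $j\in\I_0$, $z_j^I\in\T_k$ for $j\in\I_k$ with $k\ge1$, and $z_j^R\in(z_j^I,T]\cup\{\infty\}$, where $\infty$ means not removed by time $T$. The reference measure $d\z$ is Lebesgue measure in each unknown time, with an extra unit mass at $\infty$ for each removal time. We have $I(t)=\#\{j:z_j^I\le t<z_j^R\}$ and $S(t)=n-\#\{j:z_j^I\le t\}$. No infection can occur once the infectives have died out, so the latent space is
\[
\chi_\z=\{\z: I(z_j^I-)\ge1\text{ for all }j\in\I\}.
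\]
In particular, $\chi_\z$ contains every configuration in which some initial infective is not removed.

\subsection{Inference from Incidence Data}

Let $\R=\{j:z_j^R\le T\}$, and let $d_j=\min(z_j^R,T)-z_j^I$ be the time for which $j$ is infectious during $[0,T]$. The Weibull densities and survival probabilities multiply to
\begin{equation}\label{eq:W}
W(\lambda;\z)=g(\z)\,\lambda^{|\R|}\exp\Big\{-\lambda\sum_{j\in\J}d_j^a\Big\},
\qquad g(\z)=\prod_{j\in\R}a\,d_j^{a-1}\in(0,\infty),
\end{equation}
and the complete data likelihood is
\begin{equation}\label{eq:L}
L(\theta;\z)=W(\lambda;\z)\exp\Big\{-\beta\int_0^TS(t)I(t)\,dt\Big\}\prod_{j\in\I}\beta I(z_j^I-).
\end{equation}

\citet{MX22} give $\beta$ and $\lambda$ independent gamma priors. We allow any prior density $\pi$ such that
\begin{equation}\label{eq:M}
M=\int (n\beta)^{n_I}(1+\lambda)^n\,\pi(\theta)\,d\theta<\infty.
\end{equation}
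Their priors satisfy \eqref{eq:M} for all hyperparameters, since gamma distributions have moments of every order. The target is the posterior $\Pi$ on $\chi=\chi_\theta\times\chi_\z$, with density proportional to $\pi(\theta)L(\theta;\z)$. The full conditional of $\theta$ is
\begin{equation}\label{eq:bayes}
\pi(\theta|\z)=\frac{\pi(\theta)L(\theta;\z)}{m(\z)},\qquad m(\z)=\int\pi(\theta)L(\theta;\z)\,d\theta.
\end{equation}

\subsection{Prior Work}

The proof of \citet[Appendix D]{MX22} consists of a general theorem, two propositions and two lemmas. The theorem reduces the problem to separate lower bounds on $\pi(\theta|\z)$ and on the ratio of the proposal density to the likelihood, which the propositions supply. The lemmas minimize a gamma density over a rectangle of shapes and rates. They use a result of \citet{JH04}, inequalities between ratios of gamma functions, and an analysis of nine cases. This is the only proof of the theorem known to us; we have not examined later versions of that article or the treatment in \citet{M24}.

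The closest precedent for our argument is Proposition~1 of \citet{BCPR08}. They minorize an exact two-block Gibbs sampler by writing out Bayes' formula, then bounding the likelihood below and the marginal $m$ above. We take this idea from them and carry it through an M-H step. Writing the density of accepted M-H moves as a minimum is also classical, and underlies the analysis of the independence sampler \citep{T94,MT96}. Our treatment of partial updates uses the familiar device of making a random scan follow a fixed sweep \citep{JJN13,LRR13}.

More general tools exist. \citet{JRR14} study samplers that combine Gibbs and M-H updates, and \citet{BK26} obtain two-step minorizations from a uniform drift condition and a local minorization. Our proofs do not rely on any of the results in this subsection.

\section{Convergence of the Data-Augmented Sampler}\label{sec:da}

From a state $(\theta,\z)\in\chi$, the algorithm of \citet{MX22} draws $\theta'$ from $\pi(\cdot|\z)$. It then draws a candidate $\z'$ from a density $q(\cdot|\theta')$. A candidate outside $\chi_\z$ has zero likelihood and is rejected. Any other is accepted with probability
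\begin{equation}\label{eq:alpha}
\alpha=\min\left\{1,\frac{L(\theta';\z')\,q(\z|\theta')}{L(\theta';\z)\,q(\z'|\theta')}\right\}.
\end{equation}
The new state is $(\theta',\z')$ on acceptance and $(\theta',\z)$ otherwise. We denote the transition kernel by $P$. Being a Gibbs step followed by an M-H step, it leaves $\Pi$ invariant.

\subsection{The Surrogate Proposal}

Candidates come from the piecewise decoupled SIR process, which freezes the infection rate at $\mu_k=\beta I(t_{k-1})$ throughout $\T_k$. The initial infectives first receive Weibull infectious periods. Then, for $k=1,\dots,K$ in turn, each member of $\I_k$ receives an infection time from the exponential distribution with rate $\mu_k$ truncated to $\T_k$, followed by a Weibull infectious period. Removal times beyond $T$ are recorded as $\infty$.

The first infection in $\T_k$ needs an infective who was already infectious at $t_{k-1}$. Therefore
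\begin{equation}\label{eq:mu}
\beta\le\mu_k\le n\beta\qquad\text{whenever }\z\in\chi_\z\text{ and }I_k\ge1.
\end{equation}
A candidate with $\mu_k=0$ and $I_k\ge1$ is thus rejected, however it is completed. On $\chi_\z$ the proposal density is
\begin{equation}\label{eq:q}
q(\z|\theta)=W(\lambda;\z)\prod_{k=1}^K\prod_{j\in\I_k}
\frac{\mu_k\exp\{-\mu_k(z_j^I-t_{k-1})\}}{1-\exp\{-\mu_k(t_k-t_{k-1})\}}.
\end{equation}

\subsection{Partial Updates of the Latent Data}\label{sec:part}

To raise the acceptance rate in large outbreaks, \citet{MX22} also consider redrawing only a random proportion $\rho$ of the trajectories. We formalize this as follows. Each iteration selects a block $B\subseteq\J$ with probability $p(B)$, independently of everything else. The scheme above is run for the members of $B$ while the other event times stay fixed, with each $\mu_k$ computed from the candidate under construction. The proposal density $q_B$ consists of those factors of \eqref{eq:q}, including those of $W$, that belong to members of $B$. It replaces $q$ in \eqref{eq:alpha}, so $\Pi$ remains invariant.

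We assume that every member of $\J$ has a positive probability of being selected, as otherwise some event time would never move.

\subsection{Uniform Ergodicity}

The space $\chi$ is a \emph{small set} if there are an integer $\ell\ge1$, a constant $\epsilon>0$ and a probability measure $\nu$ such that
\begin{equation}\label{eq:small}
P^\ell(x,\cdot)\ge\epsilon\,\nu(\cdot)\qquad\text{for all }x\in\chi.
\end{equation}
By Doeblin's classical argument, the chain is then \emph{uniformly ergodic}:
\begin{equation}\label{eq:tv}
\|P^s(x,\cdot)-\Pi\|_{TV}\le(1-\epsilon)^{\lfloor s/\ell\rfloor}\qquad\text{for all }x\in\chi,\ s\ge1,
\end{equation}
where $\|\sigma\|_{TV}=\sup_A|\sigma(A)|$. Indeed, \eqref{eq:small} gives $P^\ell=\epsilon\nu+(1-\epsilon)H$ for a Markov kernel $H$, so $\sigma P^\ell=(1-\epsilon)\sigma H$ for each signed measure $\sigma$ of total mass zero. Markov kernels do not increase the norm of such measures, and iterating from $\sigma=\delta_x-\Pi$ yields \eqref{eq:tv}.

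\begin{theorem}\label{thm:main}
For every Weibull shape $a>0$ and every prior satisfying \eqref{eq:M}, the space $\chi$ is a small set for the block sampler, with $\ell=1$. Hence the chain is uniformly ergodic.
\end{theorem}

With gamma priors this is Theorem~2 of \citet{MX22}, including the one-step minorization that their proof provides. Appendix~\ref{app:main} contains the proof.

\begin{theorem}\label{thm:part}
Under the same assumptions, $\chi$ is a small set for the sampler of Section~\ref{sec:part}, and $\ell$ may be taken as the least number of blocks of positive probability that cover $\J$. Hence this chain is also uniformly ergodic.
\end{theorem}

For uniformly chosen blocks of size $b$, this gives $\ell=\lceil|\J|/b\rceil$. The case $b=1$ is the single-site sampler. Theorem~\ref{thm:part} is proved in Appendix~\ref{app:part} and plays no part in the proof of Theorem~\ref{thm:main}.

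\section{Discussion and Conclusion}\label{sec:dis}

Two cancellations explain why the proof is short. First, the likelihood in Bayes' formula cancels the likelihood in the denominator of the acceptance ratio, so the form of the full conditional never matters. Second, the factor $g(\z)$, which carries all the singular behavior of the Weibull density, is shared by the likelihood, the proposal and the marginal $m$. It cancels without having to be bounded. What remains is controlled by the facts that there are at most $n$ individuals and that the observation window has length $T$.

The result is qualitative. The constant $\epsilon$ is explicit, but far too small to guide the length of a simulation or the choice of $\rho$. Like the original proof, ours treats the shape $a$ as known, which is what makes $g$ free of the parameters. Bounds that scale well with the size of the outbreak, and the case of unknown shape, would need further arguments.

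\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $h(\theta)=\{\min(1,\beta)\min(1,\lambda)\,e^{-\beta nT-\lambda T^a}\}^n>0$. We check below that, for all $(\theta,\z)\in\chi$,
\begin{equation}\label{eq:three}
L(\theta;\z)\ge h(\theta)g(\z),\qquad q(\z|\theta)\ge h(\theta)g(\z),\qquad m(\z)\le Mg(\z).
\end{equation}
By \eqref{eq:bayes}, \eqref{eq:alpha} and \eqref{eq:three}, accepted moves from $(\theta,\z)\in\chi$ to $(\theta',\z')\in\chi$ have density
\begin{align}
\pi(\theta'|\z)\,q(\z'|\theta')\,\alpha
&=\frac{\pi(\theta')}{m(\z)}\min\big\{L(\theta';\z)\,q(\z'|\theta'),\;L(\theta';\z')\,q(\z|\theta')\big\}\nonumber\\
&\ge\frac{\pi(\theta')\,h(\theta')^2\,g(\z')}{M}.\label{eq:key}
\end{align}
This bound does not involve the starting point. The configurations with no removals lie in $\chi_\z$ and have $g=1$. Restricting \eqref{eq:key} to them gives $P(x,\cdot)\ge\epsilon\nu$ for all $x\in\chi$, with
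\[
\epsilon=c\prod_{k=1}^K(t_k-t_{k-1})^{I_k},\qquad c=\frac1M\int\pi(\theta)h(\theta)^2\,d\theta>0.
\]
Here $\nu$ is the law under which $\theta$ has density proportional to $\pi h^2$, the infection times are independently uniform on their intervals, and nobody is removed.

It remains to check \eqref{eq:three}. Since $|\R|\le|\J|\le n$ and $0\le d_j\le T$, formula \eqref{eq:W} gives
\[
\{\min(1,\lambda)\,e^{-\lambda T^a}\}^n\le W/g\le(1+\lambda)^n.
\]
Since $1\le I(z_j^I-)\le n$ for $j\in\I$ and $0\le S(t)I(t)\le n^2$, formula \eqref{eq:L} gives
\[
\{\min(1,\beta)\,e^{-\beta nT}\}^n\le L/W\le(n\beta)^{n_I}.
\]
This last lower bound also holds for $q/W$, because each of the $n_I\le n$ fractions in \eqref{eq:q} exceeds its numerator, which is at least $\beta e^{-\beta nT}$ by \eqref{eq:mu}. Multiplying the lower bounds gives the first two inequalities in \eqref{eq:three}. Multiplying the upper bounds and integrating against $\pi$ gives the third.
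\end{proof}

\section{Proof of Theorem \ref{thm:part}}\label{app:part}

The new difficulty is that a mixture of old and new trajectories can fall outside $\chi_\z$. We avoid it by first making one initial infective, labelled $1$, stay infectious throughout $[0,T]$.

\begin{proof}
Let $P$ now be the kernel of Section~\ref{sec:part}, and put $g_B(\z)=\prod_{j\in B\cap\R}a\,d_j^{a-1}$. On $\chi_\z$, each member of $B$ contributes to $q_B/g_B$ a factor of at least $h^{1/n}$, by \eqref{eq:W}, \eqref{eq:mu} and \eqref{eq:q}. As $h\le1$ and $|B|\le n$, we get $q_B\ge hg_B$.

If $\z,\z'\in\chi_\z$ agree outside $B$, then $g(\z)g_B(\z')=g(\z')g_B(\z)$. Given $B$, the density of accepted moves in the coordinates $(\theta',\z'_B)$ is therefore
\begin{equation}\label{eq:keyB}
\frac{\pi(\theta')}{m(\z)}\min\big\{L(\theta';\z)\,q_B(\z'|\theta'),\;L(\theta';\z')\,q_B(\z|\theta')\big\}
\ge\frac{\pi(\theta')\,h(\theta')^2\,g_B(\z')}{M}.
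\end{equation}

Let $U_B$ be the kernel that replaces $\theta$ and the event times of the members of $B$ by those of a fresh draw from $\nu$. Suppose that $1\in B$ or $z_1^R=\infty$. After a $U_B$ move from $x=(\theta,\z)$, individual $1$ is not removed, so the new configuration lies in $\chi_\z$. It also has $g_B=1$. For such $x$ and $B$, inequality \eqref{eq:keyB} thus gives
\begin{equation}\label{eq:U}
P(x,\cdot)\ge\epsilon_B\,U_B(x,\cdot),\qquad
\epsilon_B=c\,p(B)\prod_{k=1}^K(t_k-t_{k-1})^{|B\cap\I_k|}.
\end{equation}

Choose blocks $B_1,\dots,B_\ell$ of positive probability that cover $\J$, ordered so that $1\in B_1$. Then \eqref{eq:U} holds for $B_1$ from every $x\in\chi$. The move $U_{B_1}$ sets $z_1^R=\infty$ and each later $U_{B_i}$ preserves this, so \eqref{eq:U} applies at all $\ell$ steps. By the end, every coordinate has been redrawn from the product measure $\nu$. Hence, for all $x\in\chi$,
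\[
P^\ell(x,\cdot)\ge\Big(\prod_{i=1}^\ell\epsilon_{B_i}\Big)\,(U_{B_1}\cdots U_{B_\ell})(x,\cdot)
=\Big(\prod_{i=1}^\ell\epsilon_{B_i}\Big)\,\nu.\qedhere
\]
\end{proof}

\end{document}
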